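\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Monotone mean-variance portfolios: a short proof]{A Short Proof of the Trybu{\l}a--Zawisza Theorem on Monotone Mean-Variance Portfolios{\textemdash}Stochastic Factor Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91G10; 60H30; 93E20}
\keywords{monotone mean-variance preferences; stochastic factor model; martingale density}

\begin{abstract}
Trybu{\l}a and Zawisza found an optimal strategy for monotone mean-variance preferences in a one-factor diffusion market, and proved that every Markowitz optimal strategy is optimal for these preferences. We give a short proof of their theorem under its original assumptions: Lipschitz conditions on the coefficients, a bounded continuous market price of risk, and a bounded non-degenerate factor volatility. We solve neither a differential game nor an auxiliary quadratic control problem. The product rule shows that the terminal wealth of the candidate strategy is an affine function of a positive martingale density, and a completed square then gives optimality for both criteria at once. Beyond basic stochastic calculus, we use only the linear Feynman--Kac theorem.
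\end{abstract}

\maketitle

\section{Introduction.}

The criterion of Markowitz \cite{Markowitz} ranks square-integrable payoffs by
\[
U_{\theta}(X):=\E[X]-\frac{\theta}{2}\Var[X],
\]
where $\theta>0$ measures risk aversion. It may rank a payoff above another one that is larger in every state. Maccheroni et al.\ \cite{MMRT} removed this defect by passing to the monotone functional
\begin{equation}\label{V}
V_{\theta}(X):=\inf_{Q}\left\{\E^{Q}[X]+\frac{1}{2\theta}\left(\E\left[\Bigl(\frac{dQ}{dP}\Bigr)^{2}\right]-1\right)\right\}.
\end{equation}
Here $Q$ runs over the probability measures with a square-integrable density with respect to the reference measure $P$, all other measures being assigned an infinite penalty.

In one period the two functionals can lead to different portfolios. Trybu{\l}a and Zawisza \cite{TZ} studied a continuous time market with a non-tradable factor. Their main theorem \cite[Theorem 6.1]{TZ} gives, under assumption (A) below, a feedback formula for a strategy maximizing $V_{\theta}$, and states that every maximizer of $U_{\theta}$ maximizes $V_{\theta}$. The proof has three stages. An auxiliary game is solved by a Hamilton--Jacobi--Bellman--Isaacs equation and a verification theorem. The Markowitz problem is then solved by Lagrange multipliers and a result on quadratic control. Finally, the two answers are matched by computing two moments. Shen and Zou \cite{SZ} (cone constraints) and Hu et al.\ \cite{HSX} (cone constraints and random coefficients) also solve the two problems separately and compare the answers.

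The game can be avoided. Strub and Li \cite{SL} and Du and Strub \cite{DS} proved that the two criteria select the same strategies when prices are continuous, by showing that the optimal wealth lies in the domain where $U_{\theta}$ is monotone. For semimartingale models, \v{C}ern\'y \cite{Cerny} and Li et al.\ \cite{LLP} showed that the optimal values agree exactly when the variance-optimal martingale measure is non-negative. For continuous prices this property is a theorem of Delbaen and Schachermayer \cite{DelSch}. These comparison results reach far beyond the factor model, and we do not reprove them. To yield the formula of \cite{TZ}, however, they must be combined with a solution of the Markowitz problem in that model.

The aim of this paper is to prove the whole theorem, including the formula and its admissibility, without any of the three stages. We exhibit a positive density $D_{T}$ such that
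\begin{equation}\label{idea}
\E[D_{T}X_{T}^{\pi}]\ \text{ does not depend on }\pi,\qquad \theta X_{T}^{\pi^{*}}+D_{T}\ \text{ is constant},
\end{equation}
where $X_{T}^{\pi}$ is the terminal wealth of an admissible strategy $\pi$ and $\pi^{*}$ is the candidate. Each property takes one application of the product rule. Both optimality statements then follow from the single line \eqref{chain}.

The closest earlier argument is that of Li et al.\ \cite[Theorem 2]{LLP}, and the inequalities in \eqref{chain} are in substance theirs. They start from a Markowitz optimal wealth, which they obtain from auxiliary quadratic problems, the duality theory of Xia and Yan \cite{XY} and an optimization over the target level. We observe that Markowitz optimality need not be known beforehand, since it is a consequence of \eqref{idea}, and we check \eqref{idea} directly. Our other tools also have precedents. Martingale densities that are affine in a terminal wealth are classical in mean-variance hedging (see Schweizer \cite{Schweizer} and \v{C}ern\'y and Kallsen \cite{CK}, and for factor models Laurent and Pham \cite{LP} and Hobson \cite{Hobson}). The relation between wealth and density appears, within the solution of the game, in \cite[Lemma 2.6]{TZ} and \cite[Lemma 4.3]{HSX}. Our contribution is the short route through these ideas, not the ideas taken one by one. None of the results just mentioned is assumed below.

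Section 2 contains the model and an elementary identity. In Section 3 we construct the function that enters the formula for $\pi^{*}$, using the same theorem on linear equations as \cite{TZ}. Section 4 establishes \eqref{idea}, and Section 5 contains the main theorem.

\section{Model description.}

Let $W^{1}$ and $W^{2}$ be independent Brownian motions on $(\Omega,\mathcal{F},P)$, with the usual augmentation of their filtration. Fix a horizon $T>0$, a risk aversion $\theta>0$ and initial conditions $(x,z,t)\in\R\times\R\times[0,T)$. The bond earns a constant rate $r$, while the share and the factor satisfy
\begin{equation}\label{model}
\left\{
\begin{aligned}
dS_{s}&=\mu(Z_{s})S_{s}\,ds+\sigma(Z_{s})S_{s}\,dW_{s}^{1},\\
dZ_{s}&=a(Z_{s})\,ds+b(Z_{s})(\rho\,dW_{s}^{1}+\bar{\rho}\,dW_{s}^{2}),\qquad Z_{t}=z,
\end{aligned}
\right.
\end{equation}
with $\sigma>0$, $\rho\in[-1,1]$ and $\bar{\rho}:=\sqrt{1-\rho^{2}}$. The market price of risk is $\lambda:=(\mu-r)/\sigma$. Our assumption is that of \cite[Theorems 4.1 and 6.1]{TZ}:
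\begin{itemize}
\item[(A)] The functions $a$, $b$, $b\lambda$ and $\lambda^{2}$ are Lipschitz, $\lambda$ is continuous, $b$ and $\lambda$ are bounded, and $\inf b^{2}>0$.
\end{itemize}

\subsection*{Performance functionals.}
For $X,Y\in\mathcal{L}^{2}(P)$ with $\E[Y]=1$ put
\[
L(X,Y):=\E[XY]+\frac{1}{2\theta}\Var[Y].
\]
By \eqref{V}, $V_{\theta}(X)$ is the infimum of $L(X,Y)$ over all such $Y$ that are non-negative. The next identity is the completed square behind the variational form of $U_{\theta}$ in \cite{MMRT}.

\begin{lemma}\label{square}
If $X,Y\in\mathcal{L}^{2}(P)$ and $\E[Y]=1$, then
\begin{equation}\label{sq}
L(X,Y)=U_{\theta}(X)+\frac{1}{2\theta}\Var[\theta X+Y].
\end{equation}
In particular, $U_{\theta}(X)\leq V_{\theta}(X)$.
\end{lemma}

\begin{proof}
Expand the last variance and use $\operatorname{Cov}[X,Y]=\E[XY]-\E[X]$.
\end{proof}

\subsection*{Formulation of the problem.}
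As in \cite{TZ}, the wealth and the amount $\pi_{s}$ held in the share are expressed in $T$-forward values. A strategy is a progressively measurable process $\pi$ with $\int_{t}^{T}\pi_{s}^{2}\sigma^{2}(Z_{s})\,ds<\infty$ almost surely. Its wealth is given by
\begin{equation}\label{wealth}
dX_{s}^{\pi}=\pi_{s}\sigma(Z_{s})\bigl(\lambda(Z_{s})\,ds+dW_{s}^{1}\bigr),\qquad X_{t}^{\pi}=x.
\end{equation}

\begin{definition}\label{adm}
Let $\mathcal{A}^{p}$ be the set of strategies with $\sup_{t\leq s\leq T}|X_{s}^{\pi}|\in\mathcal{L}^{p}(P)$. An \emph{admissible class} is any set $\mathcal{A}$ such that $\mathcal{A}^{4}\subseteq\mathcal{A}\subseteq\mathcal{A}^{2}$.
\end{definition}

This covers the class used in \cite[Definition 2.1]{TZ}. There, $\E^{Q}[\sup_{s}|X_{s}^{\pi}|^{2}]$ must be finite for every probability measure $Q\sim P$ whose density is a square-integrable stochastic exponential. The choice $Q=P$ gives the inclusion in $\mathcal{A}^{2}$, and every $\pi\in\mathcal{A}^{4}$ qualifies by the Cauchy--Schwarz inequality.

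The monotone problem is to maximize $V_{\theta}(X_{T}^{\pi})$ over $\mathcal{A}$, and the Markowitz problem is to maximize $U_{\theta}(X_{T}^{\pi})$ over $\mathcal{A}$. The strategy found in \cite{TZ}, where $1/\theta$ is written as $2y$, is
\begin{equation}\label{pistar}
\pi_{s}^{*}=-\left(X_{s}^{\pi^{*}}-x+\frac{G(z,t)}{\theta}\right)\left[\frac{\lambda(Z_{s})}{\sigma(Z_{s})}-\frac{\rho b(Z_{s})}{\sigma(Z_{s})}\frac{G_{z}(Z_{s},s)}{G(Z_{s},s)}\right]
\end{equation}
(its value at $s=T$ is immaterial). The function $G$ solves
\begin{equation}\label{Geq}
G_{t}+(a-2\rho b\lambda)G_{z}+\frac{1}{2}b^{2}G_{zz}-\bar{\rho}^{2}b^{2}\frac{G_{z}^{2}}{G}+\lambda^{2}G=0,\qquad G(\cdot,T)=-1,
\end{equation}
and is bounded and bounded away from zero. Solutions of parabolic equations are always taken in the class $\mathcal{C}^{2,1}(\R\times[0,T))\cap\mathcal{C}(\R\times[0,T])$.

\section{Classical solution to the equation for $G$.}

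We quote the following case of the Feynman--Kac theorem (see Heath and Schweizer \cite[Theorem 1]{HS}).

\begin{theorem}\label{FK}
Let $\beta,b,c,f\colon\R\to\R$ be Lipschitz, with $\inf b^{2}>0$, $c$ and $f$ bounded, and $f\geq0$. Let $\xi^{z}$ solve $d\xi_{s}=\beta(\xi_{s})\,ds+b(\xi_{s})\,dW_{s}^{1}$, $\xi_{0}=z$. Then
\[
w(z,t):=\E\int_{0}^{T-t}f(\xi_{s}^{z})\exp\left(\int_{0}^{s}c(\xi_{\tau}^{z})\,d\tau\right)ds
\]
is the unique bounded solution of
\begin{equation}\label{lin}
w_{t}+\beta w_{z}+\frac{1}{2}b^{2}w_{zz}+cw+f=0,\qquad w(\cdot,T)=0.
\end{equation}
\end{theorem}

The substitution in the next proof is the power transformation of Zariphopoulou \cite{Zari}, which is also used in \cite{TZ}. We normalize it so that $\rho^{2}=1/2$ is not a separate case. The gradient estimate follows the idea of \cite[Lemma 3.2]{TZ}.

\begin{lemma}\label{pde}
Under \textup{(A)}, equation \eqref{Geq} has exactly one solution that is bounded and bounded away from zero. It has the form $G=-e^{u}$, where $u$ and $u_{z}$ are bounded and
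\begin{equation}\label{ueq}
u_{t}+au_{z}+\frac{1}{2}b^{2}(u_{zz}-u_{z}^{2})+(\lambda-\rho bu_{z})^{2}=0,\qquad u(\cdot,T)=0.
\end{equation}
\end{lemma}

\begin{proof}
Put $k:=2\rho^{2}-1$ and $\beta:=a-2\rho b\lambda$. A non-vanishing solution of \eqref{Geq} is negative, so we look for $G=-e^{u}$ with $u$ bounded. Then both \eqref{Geq} and \eqref{ueq} read
\begin{equation}\label{ueq2}
u_{t}+\beta u_{z}+\frac{1}{2}b^{2}(u_{zz}+ku_{z}^{2})+\lambda^{2}=0,\qquad u(\cdot,T)=0.
\end{equation}
The function $\psi(p):=\int_{0}^{p}e^{k\tau}d\tau$ satisfies $\psi'=1+k\psi>0$ and $\psi''=k\psi'$. Multiplication by $\psi'(u)$ therefore shows that \eqref{ueq2} is equivalent to \eqref{lin} for $w=\psi(u)$, with $c=k\lambda^{2}$ and $f=\lambda^{2}$. By Theorem \ref{FK}, the only bounded solution of that equation is
\[
w(z,t)=\E\bigl[\psi(K^{z,t})\bigr],\qquad\text{where}\quad K^{z,t}:=\int_{0}^{T-t}\lambda^{2}(\xi_{s}^{z})\,ds.
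\]
Since $K^{z,t}$ lies in $I:=[0,T\sup\lambda^{2}]$, the function $w$ takes values in $\psi(I)$. Hence $u:=\psi^{-1}(w)$ is well defined and is the only bounded solution of \eqref{ueq2}.

The functions $\psi|_{I}$, $\psi^{-1}|_{\psi(I)}$ and $\lambda^{2}$ are Lipschitz. With the usual Gronwall estimate for stochastic equations with Lipschitz coefficients, this gives
\[
|u(z,t)-u(z',t)|\leq C\int_{0}^{T}\E\bigl|\xi_{s}^{z}-\xi_{s}^{z'}\bigr|\,ds\leq C'|z-z'|,
\]
where the constants do not depend on $z$, $z'$ or $t$. Thus $u_{z}$ is bounded.
\end{proof}

\section{The candidate strategy and a martingale density.}

Recall that a homogeneous scalar linear It\^{o} equation with bounded coefficients, started at a positive constant, has a unique solution. This solution is an exponential, so it is positive, and its supremum over $[t,T]$ has moments of all orders.

\begin{lemma}\label{key}
Under \textup{(A)}, rule \eqref{pistar} determines a unique strategy $\pi^{*}$, and $\pi^{*}\in\mathcal{A}^{4}$. Moreover, there is a strictly positive $D_{T}\in\mathcal{L}^{2}(P)$ with $\E[D_{T}]=1$ such that
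\begin{align}
\theta X_{T}^{\pi^{*}}+D_{T}&=\theta x-G(z,t),\label{affine}\\
\E[D_{T}X_{T}^{\pi}]&=x\qquad\text{for all }\pi\in\mathcal{A}^{2}.\label{budget}
\end{align}
\end{lemma}

\begin{proof}
By (A) and Lemma \ref{pde}, the processes
\[
\lambda_{s}:=\lambda(Z_{s}),\qquad q_{s}:=b(Z_{s})u_{z}(Z_{s},s),\qquad \varphi_{s}:=\lambda_{s}-\rho q_{s}
\]
are bounded. In terms of $R_{s}:=\theta(x-X_{s}^{\pi^{*}})-G(z,t)$, rule \eqref{pistar} says that $\theta\sigma(Z_{s})\pi_{s}^{*}=\varphi_{s}R_{s}$. The wealth equation \eqref{wealth} becomes
\[
dR_{s}=-\varphi_{s}R_{s}(\lambda_{s}\,ds+dW_{s}^{1}),\qquad R_{t}=e^{u(z,t)}.
\]
This equation is linear with bounded coefficients, which proves the first assertion.

Let $H_{s}:=e^{-u(Z_{s},s)}$. It\^{o}'s formula and \eqref{ueq} give
\[
dH_{s}=H_{s}\bigl(\varphi_{s}^{2}\,ds-\rho q_{s}\,dW_{s}^{1}-\bar{\rho}q_{s}\,dW_{s}^{2}\bigr)
\]
on $[t,T)$, and by continuity on $[t,T]$. Set $D_{s}:=H_{s}R_{s}>0$, so that $D_{t}=1$. By the product rule and the relation $\varphi_{s}+\rho q_{s}=\lambda_{s}$,
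\begin{equation}\label{D}
\begin{aligned}
\frac{dD_{s}}{D_{s}}&=\varphi_{s}(\varphi_{s}-\lambda_{s}+\rho q_{s})\,ds-(\varphi_{s}+\rho q_{s})\,dW_{s}^{1}-\bar{\rho}q_{s}\,dW_{s}^{2}\\
&=-\lambda_{s}\,dW_{s}^{1}-\bar{\rho}q_{s}\,dW_{s}^{2}.
\end{aligned}
\end{equation}
The coefficients are bounded, so $\sup_{s}D_{s}\in\mathcal{L}^{2}(P)$ and $D$ is a martingale with mean one. Since $H_{T}=1$, we have $D_{T}=R_{T}$, which is \eqref{affine}.

Finally, let $\pi\in\mathcal{A}^{2}$. By \eqref{wealth}, \eqref{D} and the product rule,
\[
d(D_{s}X_{s}^{\pi})=X_{s}^{\pi}\,dD_{s}+D_{s}\pi_{s}\sigma(Z_{s})\,dW_{s}^{1}.
\]
The local martingale $DX^{\pi}$ is dominated by the integrable variable $\sup_{s}D_{s}\cdot\sup_{s}|X_{s}^{\pi}|$. It is therefore a martingale, and \eqref{budget} follows.
\end{proof}

\section{General result.}

\begin{theorem}\label{main}
Assume \textup{(A)}, let $G$ be the function from Lemma \ref{pde}, and let $\mathcal{A}$ be an admissible class, for instance that of \cite{TZ}. For every $\theta>0$ and all initial conditions $(x,z,t)$, the strategy \eqref{pistar} belongs to $\mathcal{A}$ and solves both the monotone problem and the Markowitz problem. Furthermore, every solution of the Markowitz problem solves the monotone problem.
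\end{theorem}

\begin{proof}
By Lemma \ref{key}, $\pi^{*}\in\mathcal{A}$. For every $\pi\in\mathcal{A}$ we have
\begin{equation}\label{chain}
U_{\theta}(X_{T}^{\pi})\leq V_{\theta}(X_{T}^{\pi})\leq L(X_{T}^{\pi},D_{T})=L(X_{T}^{\pi^{*}},D_{T})=U_{\theta}(X_{T}^{\pi^{*}})=:v.
\end{equation}
The first inequality is Lemma \ref{square}, and the second holds because $D_{T}$ is a square-integrable probability density. The first equality follows from \eqref{budget}, and the second from \eqref{sq} and \eqref{affine}.

Thus neither criterion exceeds $v$ on $\mathcal{A}$, and the choice $\pi=\pi^{*}$ shows that both attain $v$ at $\pi^{*}$. If $\pi$ solves the Markowitz problem, then $U_{\theta}(X_{T}^{\pi})=v$, and \eqref{chain} forces $V_{\theta}(X_{T}^{\pi})=v$.
\end{proof}

The proof of \cite[Theorem 6.1]{TZ} is now complete. We add two by-products, which hold under the same assumptions.

\begin{remark}[The value and the game]
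Multiply \eqref{affine} by $D_{T}$, take expectations and use \eqref{budget}. This gives $\E[D_{T}^{2}]=-G(z,t)$, and hence
\[
v=x-\frac{G(z,t)+1}{2\theta}.
\]
By \eqref{chain} and \eqref{sq}, for every $\pi\in\mathcal{A}$ and every square-integrable density $Y$,
\[
L(X_{T}^{\pi},D_{T})=L(X_{T}^{\pi^{*}},D_{T})\leq L(X_{T}^{\pi^{*}},Y).
\]
The payoff of the auxiliary game in \cite{TZ} is $-L(X_{T}^{\pi},dQ/dP)-1/(2\theta)$. So $\pi^{*}$ and the Girsanov kernel $(-\lambda,-\bar{\rho}\,bG_{z}/G)$ from \eqref{D} form a saddle point of that game, which recovers \cite[Theorem 4.1]{TZ}.
\end{remark}

\begin{remark}[The converse implication]
Let $\pi\in\mathcal{A}$, and suppose that $\Delta:=X_{T}^{\pi}-X_{T}^{\pi^{*}}$ is not almost surely zero. Since $\E[D_{T}\Delta]=0$ and $D_{T}>0$, the event $B:=\{\Delta<0\}$ has positive probability. Put $Y:=\mathbf{1}_{B}/P(B)$ and $Y_{\delta}:=(1-\delta)D_{T}+\delta Y$ for $0<\delta<1$. By \eqref{sq} and \eqref{affine},
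\[
V_{\theta}(X_{T}^{\pi})\leq L(X_{T}^{\pi^{*}},Y_{\delta})+\E[Y_{\delta}\Delta]=v+\frac{\delta^{2}}{2\theta}\Var[Y-D_{T}]+\delta\,\E[Y\Delta].
\]
As $\E[Y\Delta]<0$, the right-hand side is less than $v$ for small $\delta$. Hence every solution of the monotone problem has terminal wealth $X_{T}^{\pi^{*}}$, and the two problems have the same solutions, in agreement with \cite{SL}.
\end{remark}

\section{Conclusion.}

Under assumption (A), the theorem of Trybu{\l}a and Zawisza comes down to identities \eqref{affine} and \eqref{budget}. They solve the Markowitz problem without an auxiliary optimization. The monotone problem requires one more fact, the positivity of $D_{T}$, and this is automatic for a continuous stochastic exponential. The square root models of \cite[Section 7]{TZ} do not satisfy (A). They are the subject of separate theorems in that paper and have not been considered here.

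\end{document}
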